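\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,bm}
\usepackage[most]{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue, linkcolor=blue}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}

\newcommand{\D}{\mathcal{D}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\title{\Large\bf A short proof that random win-lose games are solvable in expected polynomial time when $p$ is not of order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collevecchio, Lugosi, Vetta and Zhang showed that a Nash equilibrium of an $n\times n$ bimatrix game with independent Bernoulli$(p)$ payoffs can be computed in expected polynomial time, provided that $p$ avoids two windows, one near $n^{-1}$ and one near $n^{-1/2}$. We give a short proof of a stronger statement. There is an absolute constant $K$ such that, if $p\le 1/(2n)$ or $p\ge K/n$, then enumerating supports in order of size finds an exact equilibrium in expected time $O(n^2)$. The main step is one application of Harris's inequality to the first packing of short cycles in the digraph of the game. The result closes the window near $n^{-1/2}$. The range $1/(2n)<p<K/n$ remains open.
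\end{abstract}

\section{Introduction}\label{sec:intro}

Every finite game has a mixed Nash equilibrium (MNE)~\cite{Nash51}, although it need not have a pure Nash equilibrium (PNE). This paper concerns the average cost of finding an equilibrium when there are two players and every payoff is a random bit.

\subsection{The cost of computing an equilibrium}

In the worst case, the problem for bimatrix games is PPAD-complete~\cite{CDT09,DGP09}. It stays hard for \emph{win-lose} games, whose payoffs lie in $\{0,1\}$~\cite{AKV05}, even when each row and column has at most three ones~\cite{BFGS26}.

Random games are more tractable. For Gaussian or uniform payoffs, B\'ar\'any, Vempala and Vetta~\cite{BVV07} proved that support enumeration is fast with high probability, and they asked for an algorithm that is fast in expectation. This is a much stronger demand. The known general algorithms take exponential time, so the games that need them must be exponentially rare.

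Collevecchio, Lugosi, Vetta and Zhang~\cite{CLVZ25} met this demand for \emph{random win-lose games}, in which the entries of the two $n\times n$ payoff matrices are independent Bernoulli variables with parameter $p=p(n)$. Their main theorem gives expected time $O(n^2)$ in each of the ranges
\begin{equation}\label{eq:old}
p\le \frac{0.3849}{n},\qquad
\frac{\log^9 n}{n}\le p\le \frac{e^{-52}2^{-8}}{\sqrt n},\qquad
p\ge \frac{0.977}{\sqrt n}.
\end{equation}

\subsection{Overview and results}

We prove the following theorem, which covers all of \eqref{eq:old} once $n$ is large.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. If $p\le 1/(2n)$ or $p\ge K/n$, then support enumeration finds a Nash equilibrium of a random $n\times n$ win-lose game in expected time $O(n^2)$, uniformly in $p$.
\end{theorem}
\end{tcolorbox}

For $p\sim cn^{-a}$, this includes every case with $a\ne1$, and the cases $a=1$ with $c<1/2$ or $c>K$. The proof gives $K=400e^{80}$; we have not optimized any constants. The algorithm, described in Section~\ref{sec:games}, is deterministic and does not need to know $p$. Table~\ref{tab:results} lists the equilibria on which its analysis relies.

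\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
& Range of $p$ & Equilibrium used\\ \hline\hline
Regime 0: Section~\ref{sec:reg0} & $p\le 1/(2n)$ & PNE\\ \hline
Regime 1: Section~\ref{sec:reg1} & $K/n\le p\le 10^{-5}n^{-1/2}$ & stable cycle\\ \hline
Regime 2: Section~\ref{sec:reg2} & $10^{-5}n^{-1/2}\le p\le 2n^{-1/2}$ & stable double cycle\\ \hline
Regime 0: Section~\ref{sec:reg0} & $p\ge 2n^{-1/2}$ & PNE\\ \hline
\end{tabular}
\caption{The regimes of the proof.}\label{tab:results}
\end{table}

We keep the plan of~\cite{CLVZ25}. A win-lose game is a bipartite digraph, and a cycle in it gives an equilibrium if it is \emph{stable}. One shows that there are many disjoint short cycles, and that they are very unlikely all to be unstable.

The saving is mainly in the second step, which~\cite{CLVZ25} approaches by a union bound over all packings of $2\ell$-cycles. A given cycle is unstable with probability of order at most $\ell^2np^2$, but the union bound costs a further factor of roughly $(np)^{2\ell}/n$ per cycle. This factor must be large for a packing to exist, and small for the bound to be useful. Hence $\ell$ is confined to an interval that may contain no integer, and the missing values of $p$ require a separate pairing procedure and two sprinkling arguments.

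We look only at the \emph{first} packing present, in an order fixed in advance. The absence of earlier packings is a decreasing event and instability is an increasing one, so Harris's inequality removes the extra factor altogether (Lemma~\ref{lm:first}). A crude bound on the cycle lengths then suffices, and the pigeonhole principle supplies it in place of Janson's inequality. In this way Section~\ref{sec:reg1} treats the whole middle range of \eqref{eq:old}, which occupies Sections~5--7 of~\cite{CLVZ25}. Section~\ref{sec:reg2} applies the same lemma to a six-vertex digraph and closes the window at $n^{-1/2}$.

The proof uses no result of~\cite{CLVZ25}. Beyond elementary probability, it needs only Nash's theorem, polynomial-time linear programming and Harris's inequality.

\subsection{Related work}

The digraph of a win-lose game, and the equilibria carried by its cycles, were used by Codenotti, Leoncini and Resta~\cite{CLR06} and by Addario-Berry, Olver and Vetta~\cite{AOV07}. Besides the plan above, we take from~\cite{CLVZ25} the observation that the rarity of games without a PNE pays for a quasi-polynomial search. Section~\ref{sec:reg0} is a small refinement of their treatment of PNE.

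The two combinatorial devices also have precedents. Conditioning on one subgraph and applying Harris's inequality to the absence of earlier ones is familiar from the Boppana--Spencer proof of Janson's inequality~\cite{BS89}. Lemma~\ref{lm:short} is a variant of the connecting lemmas for expanders, such as that of Montgomery~\cite[Lemma~3.1]{Mon14}, and the repeated splitting in its proof is a known argument in that area.

\section{Nash equilibria in win-lose games}\label{sec:games}

We first fix notation and reduce Theorem~\ref{thm:main} to two probability estimates.

\subsection{Preliminaries}

Let $\bm A=(a(i,j))$ and $\bm B=(b(i,j))$ be the payoff matrices of the row player and the column player. Each of their $2n^2$ entries is independently $1$ with probability $p$, and $0$ otherwise. A mixed strategy is a probability vector indexed by $[n]=\{1,\dots,n\}$, and its \emph{support} is the set of its non-zero coordinates. Logarithms are natural.

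\begin{tcolorbox}
\begin{df}
Mixed strategies $(\bm x,\bm y)$ form a \emph{Nash equilibrium} if every $i$ in the support of $\bm x$ maximizes $(\bm A\bm y)_i$ and every $j$ in the support of $\bm y$ maximizes $(\bm x^\intercal\bm B)_j$. The \emph{size} of the equilibrium is the cardinality of the larger support. We write $\sigma$ for the least size of an equilibrium of the game.
\end{df}
\end{tcolorbox}

Nash's theorem gives $\sigma\le n$, and $\sigma=1$ exactly when there is a PNE.

\subsection{The algorithm}

\begin{tcolorbox}[title={Support Enumeration}]
In round $k=1,2,\dots,n$, go through the pairs of non-empty sets $S,T\subseteq[n]$ with $\max(|S|,|T|)=k$. For each pair, look for mixed strategies $\bm x,\bm y$, supported within $S,T$ respectively, such that every $i\in S$ maximizes $(\bm A\bm y)_i$ and every $j\in T$ maximizes $(\bm x^\intercal\bm B)_j$. Output the first solution found.
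\end{tcolorbox}

The output is an equilibrium, and it is found by round $\sigma$. Round~1 takes time $O(n^2)$, since it only compares entries with the column maxima of $\bm A$ and the row maxima of $\bm B$. Each later test is a linear program of polynomial size. There are at most $n^{2L}$ tests in the first $L$ rounds, and at most $4^n$ in total. So, for any integer $L\ge1$, the expected running time is at most
\begin{equation}\label{eq:time}
O(n^2)+\poly(n)\,n^{2L}\,\Prob{\sigma>1}+\poly(n)\,4^n\,\Prob{\sigma>L}.
\end{equation}
We will take $L$ to be a small multiple of $\log n$.

\section{Regime 0: pure equilibria}\label{sec:reg0}

The next result controls the second term of \eqref{eq:time} for every $p$, and the third term for extreme values of $p$.

\begin{tcolorbox}
\begin{tm}\label{tm:pure}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] For every $p\in[0,1]$, we have $\Prob{\sigma>1}\le e^{-(\log n)^2/16}$.
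\item[(ii)] If $p\le 1/(2n)$ or $p\ge 2n^{-1/2}$, then $\Prob{\sigma>1}\le 4.02^{-n}$.
\end{enumerate}
\end{tm}
\end{tcolorbox}

\begin{proof}
A position with $a(i,j)=b(i,j)=1$ is a PNE, so
\begin{equation}\label{eq:dense}
\Prob{\sigma>1}\le(1-p^2)^{n^2}\le e^{-(np)^2}.
\end{equation}

For a second bound, let $q=1-(1-p)^n$ be the probability that a given row or column of a payoff matrix is non-zero. If row $i$ of $\bm B$ and column $j$ of $\bm A$ are both zero, then $(i,j)$ is a PNE. Thus, when $\sigma>1$, either $\bm A$ has no zero column or $\bm B$ has no zero row. By symmetry, at the cost of a factor $2$, we consider only the first case.

Let $I$ index the non-zero rows of $\bm B$, so that $|I|\sim\mathrm{Bin}(n,q)$. If $a(i,j)=1$ and $i\notin I$, then $(i,j)$ is a PNE. So every column of $\bm A$ must be non-zero and have all its ones in $I$. Given $\bm B$, the columns do so independently, each with probability at most $q|I|/n$, because a uniformly chosen one in a non-zero column lies in a uniformly random row. Using $t\le e^{t-1}$ with $t=|I|/n$, we get
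\begin{equation}\label{eq:sparse}
\Prob{\sigma>1}\le 2\,\E{(q|I|/n)^n}\le 2q^n\,\E{e^{|I|-n}}
=2q^n\Bigl(q+\frac{1-q}{e}\Bigr)^n .
\end{equation}

If $np\ge\frac14\log n$, then (i) follows from \eqref{eq:dense}. Otherwise $1-q\ge e^{-2np}\ge n^{-1/2}$, so \eqref{eq:sparse} is at most $2q^n\le2e^{-\sqrt n}$, which again gives (i).

If $p\ge2n^{-1/2}$, then (ii) follows from \eqref{eq:dense}. If $p\le1/(2n)$, then $q\le1-e^{-1/2}+o(1)<0.4$, so \eqref{eq:sparse} is at most $2\cdot0.2483^n\le4.02^{-n}$.
\end{proof}

\section{Combinatorial structures and the first packing}\label{sec:graph}

For the other values of $p$ we need mixed equilibria. This section describes two subgraphs that carry them, and proves the lemma that we use to find both.

\subsection{The digraph of the game}

The bipartite digraph $\D$ has parts $R=\{r_1,\dots,r_n\}$ and $C=\{c_1,\dots,c_n\}$, whose vertices we call rows and columns. It has the arc $r_i\to c_j$ when $b(i,j)=1$, and the arc $c_j\to r_i$ when $a(i,j)=1$. So its arcs appear independently with probability $p$. If one player mixes uniformly over a set $S$, then a pure strategy $w$ of the opponent earns the number of in-neighbours of $w$ in $S$, divided by $|S|$.

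\subsection{Stable cycles and double cycles}

All cycles are directed, and cycles of length two are allowed.

\begin{tcolorbox}
\begin{df}\label{df:stable}
A cycle $H$ of $\D$ is \emph{stable} if no vertex of $\D$, on or off $H$, has two in-neighbours on $H$.

A \emph{double cycle} consists of two rows $u,v$, four columns $w_1,\dots,w_4$, and the eight arcs of the paths
\[
u\to w_1\to v,\qquad u\to w_2\to v,\qquad v\to w_3\to u,\qquad v\to w_4\to u.
\]
It is \emph{clean} if $u$ and $v$ have no common out-neighbour in $\D$. It is \emph{stable} if it is clean and no row of $\D$ has three in-neighbours among $w_1,\dots,w_4$.
\end{df}
\end{tcolorbox}

Our stable cycles are the undominated induced cycles of~\cite{AOV07}. The definition in~\cite{CLVZ25} also permits chords.

\begin{tcolorbox}
\begin{lm}\label{lm:NE}
If $\D$ has a stable cycle of length at most $2\ell$, then $\sigma\le\ell$. If it has a stable double cycle, then $\sigma\le4$.
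\end{lm}
\end{tcolorbox}

\begin{proof}
Let each player mix uniformly over their own vertices in the subgraph $H$. If $H$ is a stable cycle, each of its vertices has one in-neighbour in $H$, and no vertex of $\D$ has more. If $H$ is a stable double cycle, each of its columns has one in-neighbour in $H$ and no column has more, while each of its rows has two and no row has more. In both cases, every strategy played is a best response.
\end{proof}

\subsection{The first packing}

An event about a random digraph is \emph{increasing} if it is preserved by adding arcs, and \emph{decreasing} if it is preserved by deleting arcs. Harris's inequality~\cite{Har60} states that if the arcs are present independently, with arbitrary probabilities, then $\Prob{F\cap U}\le\Prob{F}\Prob{U}$ for every decreasing event $F$ and every increasing event $U$.

\begin{tcolorbox}
\begin{lm}\label{lm:first}
Let $G$ be a random digraph on a finite vertex set, with independent arcs, and let $\cH$ be a fixed family of possible subgraphs of $G$. For each $H\in\cH$, let $U_H$ be an increasing event, determined by the arcs with tail in $V(H)$, such that $\Prob{U_H\mid H\subseteq G}\le\theta$. Then, for every integer $m\ge1$, the probability that both of the following hold is at most $\theta^m$:
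\begin{enumerate}
\item[(a)] $G$ contains $m$ vertex-disjoint members of $\cH$;
\item[(b)] $U_H$ occurs for every $H\in\cH$ contained in $G$.
\end{enumerate}
\end{lm}
\end{tcolorbox}

\begin{proof}
List the sets of $m$ vertex-disjoint members of $\cH$ as $\mathcal P_1,\mathcal P_2,\dots$. Let $E_i$ be the event that $G$ contains every member of $\mathcal P_i$. Let $F_i$ be the event that none of $E_1,\dots,E_{i-1}$ occurs, and let $U_i=\bigcap_{H\in\mathcal P_i}U_H$.

Conditioning on $E_i$ fixes some arcs and leaves the others independent. Distinct members of $\mathcal P_i$ share no vertex, so the sets of arcs with tails in them are disjoint. Therefore
\[
\Prob{U_i\mid E_i}=\prod_{H\in\mathcal P_i}\Prob{U_H\mid H\subseteq G}\le\theta^m.
\]
Since $F_i$ is decreasing and $U_i$ is increasing, Harris's inequality for the conditional measure gives $\Prob{F_i\cap U_i\mid E_i}\le\theta^m\,\Prob{F_i\mid E_i}$. The events $E_i\cap F_i$ partition the event (a). Hence the probability of (a) and (b) together is at most
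\[
\sum_i\Prob{E_i\cap F_i\cap U_i}\le\theta^m\sum_i\Prob{E_i\cap F_i}\le\theta^m.\qedhere
\]
\end{proof}

\section{Regime 1: stable cycles}\label{sec:reg1}

The result of this section will be applied twice, with $\ell=5$ and with $\ell$ of order $\log n$.

\begin{tcolorbox}
\begin{tm}\label{tm:cycles}
Let $\ell$ be a positive integer. If $400\,n^{2/\ell}\le np\le10^{-\ell}\sqrt n$, then $\Prob{\sigma>\ell}\le3\cdot5^{-n}$.
\end{tm}
\end{tcolorbox}

\subsection{The existence of short cycles}

Call a bipartite digraph \emph{$s$-joined} if there is an arc from $X$ to $Y$ whenever $X$ and $Y$ are sets of $s$ vertices in opposite parts. Induced subgraphs inherit this property.

\begin{tcolorbox}
\begin{lm}\label{lm:short}
Let $k,s,\ell,N$ be positive integers with $(k+1)s\le N$ and $s\le k^{\ell-1}$. Every $s$-joined bipartite digraph with $N$ vertices in each part has a cycle of length at most $2\ell$.
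\end{lm}
\end{tcolorbox}

\begin{proof}
For a set $X$ within one part, let $\Gamma^j(X)$ be the set of ends of the walks of length exactly $j$ that start in $X$. As the digraph is $s$-joined,
\begin{equation}\label{eq:expand}
|X|\ge s\quad\Longrightarrow\quad|\Gamma^1(X)|>N-s.
\end{equation}
Take any set $X_1$ of $s$ rows. We find sets $X_1\supseteq X_2\supseteq\dots\supseteq X_\ell$ with
\[
|X_j|\le k^{\ell-j}\qquad\text{and}\qquad|\Gamma^j(X_j)|>N-s.
\]
Both conditions hold for $j=1$. Given $X_j$ with $j<\ell$, split it into at most $k$ pieces of size at most $k^{\ell-j-1}$. Since $|\Gamma^j(X_j)|>N-s\ge ks$, some piece $X_{j+1}$ has $|\Gamma^j(X_{j+1})|\ge s$. Then \eqref{eq:expand} gives $|\Gamma^{j+1}(X_{j+1})|>N-s$, as required.

The set $X_\ell$ is a single row. So any $s$ rows include one that reaches more than $N-s\ge N/2$ vertices by walks of length $\ell$. In other words, fewer than $s$ rows fail to do so. The same holds with all arcs reversed. As $N\ge2s$, some row both reaches and is reached from more than $N/2$ vertices by walks of length $\ell$. These two sets of vertices lie in the same part, so they meet. This gives a closed walk of length $2\ell$, which contains a cycle.
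\end{proof}

\subsection{A small equilibrium in Regime 1}

\begin{proof}[Proof of Theorem~\ref{tm:cycles}]
Put $N=\lceil n/2\rceil$, $k=\lceil n^{1/\ell}\rceil$, $s=\lceil\sqrt{3n/p}\,\rceil$ and $m=\lceil n/(2\ell)\rceil$. The lower bound on $np$ gives
\[
(k+1)s\le3n^{1/\ell}\cdot\frac{3n}{\sqrt{np}}\le\frac{9n}{20}\le N,
\]
and hence also $s\le n/k\le k^{\ell-1}$. By the union bound, and since $e^3>20$,
\[
\Prob{\D\text{ is not $s$-joined}}\le2\cdot4^ne^{-ps^2}\le2\cdot4^ne^{-3n}\le2\cdot5^{-n}.
\]
If $\D$ is $s$-joined, we can greedily choose $m$ disjoint cycles of length at most $2\ell$. Indeed, fewer than $m$ such cycles leave at least $N$ vertices uncovered in each part, and Lemma~\ref{lm:short} finds another cycle among them.

Let $\cH$ be the family of all possible cycles of length at most $2\ell$, and let $U_H$ be the event that some vertex has two in-neighbours on $H$. Given $H\subseteq\D$, this requires either an extra arc between vertices of $H$, or two arcs from $H$ to one vertex outside $H$. Using $np\ge2$, $np^2\le100^{-\ell}$ and $2\ell^2\le4^\ell$, we obtain
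\[
\Prob{U_H\mid H\subseteq\D}\le2\ell^2p+2n\binom{\ell}{2}p^2\le2\ell^2np^2\le25^{-\ell}.
\]
By Lemma~\ref{lm:first}, the probability that $\D$ is $s$-joined but has no stable cycle of length at most $2\ell$ is at most $25^{-\ell m}\le5^{-n}$. Lemma~\ref{lm:NE} now gives the theorem.
\end{proof}

\section{Regime 2: stable double cycles}\label{sec:reg2}

When $np^2$ is a constant, a $4$-cycle is unstable with constant probability. A clean double cycle is more robust. An outside row needs three arcs to upset it, and $np^3\to0$.

\begin{tcolorbox}
\begin{tm}\label{tm:double}
For all sufficiently large $n$ and all $p$ with $10^{-5}n^{-1/2}\le p\le2n^{-1/2}$, we have $\Prob{\sigma>4}\le2\cdot5^{-n}$.
\end{tm}
\end{tcolorbox}

An infinite sequence of counterexamples would have a subsequence along which $np^2$ converges. We may therefore assume throughout this section that $np^2\to\lambda\in(0,\infty)$.

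\subsection{The existence of clean double cycles}

The point of the next lemma is that $g$ rows offer $\binom g2$ nearly independent chances of a clean double cycle.

\begin{tcolorbox}
\begin{lm}\label{lm:clean}
Suppose that $np^2\to\lambda\in(0,\infty)$ and that $n$ is sufficiently large. Fix $R'\subseteq R$ and $C'\subseteq C$, each of size $\lceil n/2\rceil$. The probability that no clean double cycle of $\D$ lies within $R'\cup C'$ is at most $e^{-3n}$.
\end{lm}
\end{tcolorbox}

\begin{proof}
Let $\rho=e^{-\lambda}\,\Prob{\mathrm{Poisson}(\lambda/2)\ge2}^2>0$, and fix an integer $g$ so large that $(1-\rho)^{\binom g2}<e^{-7g}$. Consider a group of $g$ rows in $R'$. For each pair $\{u,v\}$ in the group, count
\begin{itemize}
\item the columns $w\in C'$ with $u\to w\to v$;
\item the columns $w\in C'$ with $v\to w\to u$;
\item the columns $w\in C$ with $u\to w$ and $v\to w$.
\end{itemize}
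Call the pair \emph{good} if the first two counts are at least $2$ and the third is $0$. A column in both of the first two counts would also be in the third. So a good pair has four distinct columns that complete it to a clean double cycle within $R'\cup C'$.

List the $3\binom g2$ counts as $Z_1,Z_2,\dots$, and let $C_i\in\{C',C\}$ be the set of columns over which $Z_i$ is taken. Different columns contribute independently. A column of $C_i$ contributes to $Z_i$ with probability $p^2$. It contributes to two given counts with probability at most $p^3$, since this takes at least three arcs. Hence, for fixed $z_i\in[0,1]$,
\[
\mathbf E\Bigl[\prod_iz_i^{Z_i}\Bigr]
=\prod_{w\in C}\Bigl(1+p^2\sum_{i:\,w\in C_i}(z_i-1)+O(p^3)\Bigr)
\longrightarrow\prod_ie^{\mu_i(z_i-1)},
\]
where $\mu_i=\lambda/2$ for counts of the first two kinds and $\mu_i=\lambda$ for the third. Thus the counts converge jointly in distribution to independent Poisson variables with these means. In the limit, the pairs are good independently, each with probability $\rho$. By the choice of $g$, for large $n$ the group has no good pair with probability at most $e^{-7g}$.

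Now take at least $n/(2g)-1$ disjoint groups in $R'$. Their counts depend on disjoint sets of arcs. So the probability that none has a good pair is at most $e^{-7(n/2-g)}\le e^{-3n}$.
\end{proof}

\subsection{A small equilibrium in Regime 2}

\begin{proof}[Proof of Theorem~\ref{tm:double}]
By Lemma~\ref{lm:clean}, except with probability at most $4^ne^{-3n}\le5^{-n}$, every choice of $\lceil n/2\rceil$ rows and $\lceil n/2\rceil$ columns contains a clean double cycle. In that case we can greedily choose $m=\lceil n/8\rceil$ disjoint clean double cycles, since fewer than $m$ of them cover less than half of each part.

Now condition on $\bm B$ alone, that is, on the arcs leaving $R$. The arcs remain independent, those leaving $R$ now having probability $0$ or $1$. Let $\cH$ consist of the possible double cycles whose four arcs leaving $R$ are present and whose two rows have no common out-neighbour. This family is determined by $\bm B$, and its members contained in $\D$ are exactly the clean double cycles.

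Let $U_H$ be the event that some row has three in-neighbours among the columns of $H$. Given $H\subseteq\D$, this requires one of the four extra arcs from a column of $H$ to a row of $H$, or three arcs from $H$ to one other row. So, for large $n$,
\[
\Prob{U_H\mid\bm B,\ H\subseteq\D}\le4p+4np^3\le5^{-8}.
\]
Apply Lemma~\ref{lm:first} and average over $\bm B$. The probability that $\D$ has $m$ disjoint clean double cycles but no stable double cycle is at most $5^{-8m}\le5^{-n}$. Lemma~\ref{lm:NE} now gives the theorem.
\end{proof}

\section{Combining the regimes}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=400e^{80}$ and $L=\lceil\frac1{40}\log n\rceil$. We may assume that $n$ is large. Then $L\ge5$ and, since $\frac25<\frac37<\frac12-\frac{\log10}{40}$,
\[
400\,n^{2/L}\le K,\qquad 400\,n^{2/5}\le n^{3/7}\le10^{-L}\sqrt n.
\]
Thus Theorem~\ref{tm:cycles} applies with $\ell=L$ when $K\le np\le n^{3/7}$, and with $\ell=5$ when $n^{3/7}\le np\le10^{-5}\sqrt n$. Theorem~\ref{tm:double} covers $10^{-5}\sqrt n\le np\le2\sqrt n$. Theorem~\ref{tm:pure}(ii) covers $np\ge2\sqrt n$ and $np\le1/2$. In every case, $\Prob{\sigma>L}\le4.02^{-n}$.

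Substitute this bound and Theorem~\ref{tm:pure}(i) into \eqref{eq:time}, and note that $n^{2L}\le n^2e^{(\log n)^2/20}$. The expected running time is at most
\[
O(n^2)+\poly(n)\,e^{-(\log n)^2/80}+\poly(n)\,(4/4.02)^n=O(n^2).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

Support enumeration solves a random win-lose game in expected time $O(n^2)$ whenever $np\le1/2$ or $np\ge K$. This settles one of the two windows left open in~\cite{CLVZ25} and reduces the other to a bounded range of $np$. In that range, \eqref{eq:sparse} still shows that games without a PNE are exponentially rare, but the rate it gives is in general too small to pay for a full enumeration. We do not know whether some algorithm runs in expected polynomial time throughout $1/2<np<K$.

\end{document}
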